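# The Sample Complexity of Mining One Multi-Label Sample from Single Positive Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When each training point carries only one of its positive labels, the min–max formula of Cho et al. identifies the distribution of every Boolean combination of classes. We determine how much data is needed to draw from it. Consider a domain of size $k$, a nontrivial combination of mass at least $\alpha$, and total variation error $\varepsilon$. One sample costs $\Theta(k/(\alpha\varepsilon^2\log(1/\varepsilon)))$ examples if the combination is monotone, as an overlap is. It costs $\Theta(k/(\alpha^2\varepsilon^2))$ otherwise, as for a difference. If the sampler may decide when to stop reading data, the optimal expected costs fall to $\Theta(k/(\alpha\varepsilon))$ and $\Theta(k/(\alpha^2\varepsilon))$. Up to logarithms, the saving of a factor $\varepsilon$ extends to general classifiers on general domains. Finally, we classify all continuous homogeneous operations on distributions: mixtures of products are the only ones that can be sampled from $o(k)$ examples.

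## 1 Introduction

Conditional generation is most useful when several attributes can be controlled at once, but annotating every attribute is expensive. Cho et al. [1] proposed to work from single positive labels [2]. Under a separability assumption, they showed that the density of an overlap of classes is a pointwise minimum of weighted class densities, and that the density of a difference is a positive part. Their single-to-multi-label (S2M) sampler evaluates these expressions with classifiers and is correct when the classifiers are optimal.

This leaves open how many single positive labels are needed. One can learn the class densities and substitute them into the formula, but a sampler might do better. It returns one point, and errors that vary with the training set can cancel in the law of that point. A mixture of classes, for instance, can be sampled with no learning at all.

We show that the answer is governed by a constraint absent from estimation: an estimator may be negative, but the probability of returning a point may not. At a kink of an overlap the density is positive, which leaves room to correct bias. At the kink of a difference the density is zero, and there is no such room. Our contributions are as follows.

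- We determine the sample complexity of every Boolean combination of a fixed number of attributes, up to constants, for both fixed datasets and sequential samplers (Theorem 1).
- We characterize the operations on distributions that can be sampled with sublinearly many examples (Theorem 2).
- We turn any classifier with a polynomial learning rate into a sequential sampler whose expected cost is about $\varepsilon$ times that of the plug-in method (Theorem 3).

## 2 Related Work

**Learning and generation from positive labels.** Besides [1], generation from a difference of classes has been studied for GANs [3] and diffusion models [4]. Finite-sample theory exists for predicting label sets from one positive label [5] and for learning a distribution from its restrictions to known sets [6]. To our knowledge, the best previous rate in our problem is the one obtained by learning the class distributions, and no matching lower bound was known.

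**Sampling without learning.** This theme appears in sampling correctors [7], sample amplification [8], private sampling [9] and debiased conditional sampling [10]. Our error criterion is that of [9]. Bernoulli factories [11, 12] treat the case of one unknown coin, and the tail bound of [12] for Lipschitz functions is a one-coin precursor of our sequential rate. We borrow the device of refining an estimate only while it is close to a threshold from [13, 14].

**Estimating functionals.** At constant accuracy, the $L_1$ distance between two distributions can be estimated from $\Theta(k/\log k)$ examples [15, 16]. We take two ideas from this literature [15–19]: unbiased estimation of a smooth approximant, and the use of measures that annihilate polynomials. Its indistinguishability arguments concern the total mass of a class, which turns out to be cheaper than a sample. Our lower bounds rest instead on a growth inequality forced by nonnegativity (Lemma 6). Theorem 2 is related to the gap between integer and non-integer orders in Rényi entropy estimation [20], and its upper bound uses the same collision statistics.

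## 3 Methods

### 3.1 Problem Setting

A point $x\in X$ has a label set $Y\subseteq[n]$, with class priors $\pi_c=p(c\in Y)$. An example is a pair $(x,c)$, where $c$ is drawn with probability proportional to $\pi_c$ and then $x\sim p(x\mid c\in Y)$. Write $f_c(x)$ for the probability of $(x,c)$, and call $f(x)\in[0,\infty)^n$ the *profile* of $x$. Unless stated otherwise, $|X|=k$.

**Assumption 1** ([1]). For $i\ne j$, no point $x$ has positive probability both jointly with $\{i\in Y,\ j\notin Y\}$ and jointly with $\{j\in Y,\ i\notin Y\}$.

By [1, Theorem 1], this assumption is equivalent to
$$p(x,Y=S)=\Big(\sum_c\pi_c\Big)\Big(\min_{i\in S}f_i(x)-\max_{j\notin S}f_j(x)\Big)^+\qquad(S\neq\emptyset),$$
where an empty maximum is zero. Every distribution $f$ on $X\times[n]$ arises in this way: take $\pi_c=\sum_xf_c(x)$ and put the remaining mass on $Y=\emptyset$.

A *query* is a nonzero function $B:2^{[n]}\to\{0,1\}$ with $B(\emptyset)=0$. Summing the formula over the sets accepted by $B$ gives the target distribution
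$$p(x\mid B(Y)=1)=\frac{\varphi_B(f(x))}{Z},\qquad \varphi_B(v)=\int_0^\infty B(\{i:v_i>t\})\,dt,\qquad Z=\sum_x\varphi_B(f(x)).$$
The function $\varphi_B$ is the Lovász extension of $B$. It is homogeneous of degree one and 1-Lipschitz in each coordinate. The class indexed by $(I,J)$ in [1] is the query "all of $I$ and none of $J$". It is monotone exactly when $J=\emptyset$.

A *sampler* knows the priors, reads independent examples, and returns one point. Its *error* is the total variation distance between the target and the law of that point, taken over both the data and the sampler's coins. We require error at most $\varepsilon$ on every instance with $Z\ge\alpha$.

Let $m_{\rm fix}$ be the smallest dataset size for which this is possible. Let $m_{\rm seq}$ be the smallest worst-case expected number of examples when the sampler chooses when to stop. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ unless stated otherwise.

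### 3.2 The Cost of One Multi-Label Sample

A query consisting of a single attribute is answered by waiting for an example with that label. The following theorem covers all other queries.

**Theorem 1.** *There are constants $k_0,\varepsilon_0>0$ such that the following holds for $k\ge k_0$, $\varepsilon\le\varepsilon_0$, $\alpha\le1/(12n)$, and every query $B$ that is not a single attribute.*

| Query | $m_{\rm fix}\asymp$ | $m_{\rm seq}\asymp$ |
|---|---|---|
| monotone | $\dfrac{k}{\alpha\varepsilon^2\log(1/\varepsilon)}$ | $\dfrac{k}{\alpha\varepsilon}$ |
| not monotone | $\dfrac{k}{\alpha^2\varepsilon^2}$ | $\dfrac{k}{\alpha^2\varepsilon}$ |

*For the union of all $n$ classes, $Z\ge1/n$ always holds, and the first row is to be read without $\alpha$.*

*Proof.* See Appendix A. ∎

**Sampling from a fixed dataset.** For a non-monotone query, substituting empirical frequencies into $\varphi_B$ is optimal. For a monotone query, we replace $\varphi_B$ by a band-limited approximation and estimate that approximation without bias. The bandwidth is limited by the need to keep the estimate nonnegative with high probability, and this limit produces the factor $\log(1/\varepsilon)$.

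**Sequential sampling.** The sampler proposes a point $x$ and a threshold $t$, and accepts if $B(\{i:f_i(x)>t\})=1$. Most thresholds are far from every $f_i(x)$, so a rough estimate usually decides the comparison. Precise estimates are computed only rarely.

### 3.3 Operations That Can Be Sampled Sublinearly

Let $\varphi:[0,\infty)^n\to[0,\infty)$ be any nonzero continuous function that is homogeneous of degree $\beta>0$. The target is now proportional to $\varphi(f(x))$, under the promise
$$\sum_x\varphi(f(x))\ge\alpha\sum_x\|f(x)\|_1^\beta .$$
For $\beta=1$ this is the promise $Z\ge\alpha$.

**Theorem 2.** *If $\varphi$ is a polynomial with nonnegative coefficients, then $m_{\rm fix}=O_{\varphi,\alpha,\varepsilon}(k^{1-1/\beta})$ for all $\alpha,\varepsilon>0$. Otherwise there are $\alpha,\varepsilon,c>0$ such that $m_{\rm fix}\ge m_{\rm seq}\ge ck$ for all large $k$.*

*Proof.* See Appendix B. ∎

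### 3.4 Sampling with General Classifiers

Let $X$ be any measurable space, and let $\eta(x)$ be the conditional distribution of the observed label given $x$. This is the optimal classifier $D_r^*$ of [1]. Relative to the data distribution of $x$, the target has density $\varphi_B(\eta(x))/Z$, where $Z=\mathbb E\varphi_B(\eta(x))$.

**Theorem 3.** *Let $A\ge1$ and $\gamma\ge2$. Suppose that for each $\sigma\in(0,1]$ a learner uses at most $A\sigma^{-\gamma}$ examples and achieves $\mathbb E\|\hat\eta(x)-\eta(x)\|_2^2\le\sigma^2$ on a fresh point. Then every query with $Z\ge\alpha$ can be sampled with error $\varepsilon\le1/2$ from an expected number of examples at most*
$$O_{n,\gamma}\Big(\varepsilon\cdot A(\alpha\varepsilon)^{-\gamma}\log^2\frac1{\alpha\varepsilon}\Big).$$

*Proof.* See Appendix C. ∎

For comparison, the plug-in method trains one classifier to accuracy $\sigma\asymp\alpha\varepsilon$, at cost of order $A(\alpha\varepsilon)^{-\gamma}$.

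## 4 Consequences

In this section $\alpha$ is a small constant.

**Sampling versus learning.** Learning a distribution on $k$ points takes $\Theta(k/\varepsilon^2)$ examples, even sequentially. With a fixed dataset, one sample from a difference class therefore costs as much as learning the whole class, while one sample from an overlap costs strictly less. Sequentially, both are cheaper than learning by a factor of order $1/\varepsilon$.

**Sampling versus counting.** For two classes with equal priors, the mass of the overlap is a function of their $L_1$ distance. At small constant accuracy it can be estimated from $O(k/\log k)$ examples [15, 16], whereas drawing one point from the overlap needs $\Omega(k)$. For $\varphi=(f_1-f_2)^2$ the gap is quadratic. Appendix B estimates the normalizing constant to constant relative accuracy from $O(\sqrt k)$ examples, but sampling needs $\Omega(k)$.

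**Other compositions.** Mixtures and products of experts [21] are on the sublinear side of Theorem 2. Harmonic means [22], geometric means and tempering with a non-integer exponent all need $\Omega(k)$ examples.

**Continuous data.** Take the difference of two classes on $[0,1]^d$, with $\eta_1$ 1-Lipschitz and an arbitrary marginal, and let constants depend on $d$. The partitioning estimator has $\gamma=d+2$ [23, Theorem 4.3].

The hard instances of Appendix A.3 embed in this model. They have perturbations of size $R\asymp\varepsilon$, so we can place $\ell+1\asymp R^{-d}$ symbols at mutual distance at least $R$ in $[0,1/4]^d$, and the symbol $*$ at $(1,\dots,1)$. Hence $m_{\rm fix}\asymp\varepsilon^{-d-2}$, while $m_{\rm seq}$ equals $\varepsilon^{-d-1}$ up to a factor $O(\log^2(1/\varepsilon))$.

## 5 Limitations

We rely on Assumption 1 and do not determine the dependence on the number of attributes. The guarantees concern the law of one output. Several outputs from one dataset each have an accurate marginal law but need not be independent. The sequential saving holds in expectation and is used up after about $1/\varepsilon$ independent outputs. We count examples rather than running time, and we report no experiments.

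## 6 Conclusion

The cost of drawing from a combination of classes depends on whether the combination is monotone and on whether the sampler may stop adaptively. We determined it in all four cases. For small error, no nontrivial Boolean combination avoids a linear dependence on the domain size, and among continuous homogeneous operations only mixtures of products do.

## References

[1] Y. Cho, D. Kim, M. A. Khan, J. Choo. Mining multi-label samples from single positive labels. NeurIPS, 2022.

[2] E. Cole et al. Multi-label learning from single positive labels. CVPR, 2021.

[3] M. Hou, B. Chaib-draa, C. Li, Q. Zhao. Generative adversarial positive-unlabelled learning. IJCAI, 2018.

[4] H. Takagi, M. Sugiyama. Asymptotically exact negative guidance of diffusion models via positive-unlabeled learning. arXiv:2610.19802.

[5] L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029.

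[6] J. Kleinberg, A. Saberi, X. Tan, G. Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732.

[7] C. Canonne, T. Gouleakis, R. Rubinfeld. Sampling correctors. SIAM J. Comput., 2018.

[8] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.

[9] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021.

[10] H. Cui, J. Liu. A black-box debiasing framework for conditional sampling. arXiv:2510.11071.

[11] M. Keane, G. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

[12] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[13] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. Roberts. Simulating events of unknown probabilities via reverse time martingales. Random Structures Algorithms, 2011.

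[14] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif., 2019.

[15] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[16] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Trans. Inf. Theory, 2018.

[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[18] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

[19] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[20] J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. IEEE Trans. Inf. Theory, 2017.

[21] G. Hinton. Training products of experts by minimizing contrastive divergence. Neural Comput., 2002.

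[22] T. Garipov et al. Compositional sculpting of iterative generative processes. NeurIPS, 2023.

[23] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[24] R. DeVore, G. Lorentz. *Constructive Approximation.* Springer, 1993.

## Appendix A. Proof of Main Theorem

Write $\varphi=\varphi_B$. For a vector $\mu$, let $\mathrm{Poi}(\mu)$ denote independent Poisson variables with these means. If we read $\mathrm{Poi}(m)$ examples, the count vectors of the symbols $x$ are independent with laws $\mathrm{Poi}(mf(x))$. We use multi-index notation throughout.

### A.1 Lemmas for Fixed Datasets

**Lemma 1.** *Let $v\ge0$ be a vector with $V=\|v\|_1>0$, and let $G\ge0$ be a random vector. Put $D=G-v$ and $\Sigma=\sum_xD(x)$. Return $x$ with probability proportional to $G(x)$, choosing arbitrarily if $G=0$. The distance of the output law from $v/V$ is at most $\mathbb E\|D\|_1/V$. It is also at most*
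$$\frac{\|\mathbb ED\|_1}{V}+\mathbb E\Big[\frac{|\Sigma|}{V}\min\Big(1,\frac{\|D\|_1}V\Big)\Big].$$

*Proof.* Let $\Delta$ be the conditional output law minus $v/V$. The distance is $\frac12\|\mathbb E\Delta\|_1$. Comparing both vectors with $G/V$ gives $\|\Delta\|_1\le2\min(1,\|D\|_1/V)$, which proves the first bound. For the second, take expectations in the identity $V\Delta=D-\Sigma v/V-\Sigma\Delta$, which also holds when $G=0$. ∎

**Lemma 2.** *Let $B$ be monotone, $\nu\sim\mathrm{Poi}(\mu)$, $\lambda=\varphi(\mu)$ and $s=\varphi(\nu)$. Let $E$ be the event that $|\nu_i-\mu_i|\le\frac12\max(\mu_i,\lambda)$ for all $i$. Then $\Pr(E^c)\le2ne^{-\lambda/12}$, and $\lambda/2\le s\le3\lambda/2$ on $E$. Moreover, $s$ is bounded by a Poisson variable of mean at most $n\lambda$.*

*Proof.* The probability bound is the Poisson Chernoff bound. By monotonicity, $\varphi(v)=\max_{T:B(T)=1}\min_{i\in T}v_i$. Some accepted $T$ has $\mu_i\ge\lambda$ throughout, and every accepted $T$ contains an $i$ with $\mu_i\le\lambda$. These facts give the two bounds on $E$. The second also gives $s\le\sum_{i:\mu_i\le\lambda}\nu_i$. ∎

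**Lemma 3.** *Let $g$ be a real polynomial or trigonometric polynomial on $\mathbb R^n$. There is a real function $\hat g$ such that, for every $\mu$ and $N\sim\mathrm{Poi}(\mu)$,*
$$\mathbb E\hat g(N)=g(\mu),\qquad\operatorname{Var}\hat g(N)=\sum_{j\ne0}\frac{\mu^j}{j!}\big(\partial^jg(\mu)\big)^2.$$
*If $g$ is a polynomial with nonnegative coefficients, then $\hat g\ge0$.*

*Proof.* For $\omega\in\mathbb C^n$, the variable $U_\omega=\prod_i(1+\omega_i)^{N_i}$ has mean $e^{\omega\cdot\mu}$, and
$$\mathbb E[U_\omega U_{\omega'}]=e^{(\omega+\omega')\cdot\mu+\sum_i\mu_i\omega_i\omega_i'}=\sum_j\frac{\mu^j}{j!}\,\partial^je^{\omega\cdot\mu}\;\partial^je^{\omega'\cdot\mu}.$$
Linear combinations give the trigonometric case. Differentiating in $\omega$ and $\omega'$ at zero gives the polynomial case, in which monomials are estimated by products of falling factorials. These products are nonnegative. ∎

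**Lemma 4.** *Let $B$ be monotone. From two independent $\mathrm{Poi}(\mu)$ vectors one can compute $G\ge0$ such that, with $\lambda=\varphi(\mu)$,*
$$|\mathbb EG-\lambda|\lesssim1+\sqrt{\lambda/\log(2+\lambda)},\qquad\mathbb E(G-\lambda)^2\lesssim1+\lambda^{4/3}.$$

*Proof.* Let $\nu$ be the first vector and $s=\varphi(\nu)$. If $s<2$, set $G=0$. Otherwise thin coordinate $i$ of the second vector with retention probability $\rho_i=\min(1,4s/\nu_i)$. Given $\nu$, the result is $N\sim\mathrm{Poi}(\mu')$, where $\mu_i'=\rho_i\mu_i$.

Extend $\varphi$ from $[0,8s]^n$ by reflection to a periodic function, and put $\Omega^2=\log s/(24ns)$. Convolve in each coordinate with $\Omega\,\mathcal K(\Omega\,\cdot)$, where $\mathcal K(t)\propto(\sin(t/4)/t)^4$ is a probability density. This density has a finite first moment and Fourier support in $[-1,1]$. We obtain a trigonometric polynomial $g$ with frequencies in $[-\Omega,\Omega]^n$, with $|\partial_ig|\le1$, and with
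$$|g-\varphi|\lesssim1/\Omega\lesssim\sqrt{s/\log s}\quad\text{on }[0,8s]^n.$$
By Bernstein's inequality, each further derivative multiplies the supremum norm by at most $\Omega$. Thus $|\partial^jg|\le\Omega^{|j|-1}$ for $j\neq0$. Let $G$ be $\hat g(N)$ clipped to $[0,4s]$.

Lemma 2 gives $\mathbb Es^4\lesssim(1+\lambda)^4$. This proves the claim for $\lambda<4$. By Cauchy–Schwarz it also shows that $E^c$ contributes $O(1)$ to both bounds.

Now let $\lambda\ge4$ and condition on $\nu\in E$, so that $s\ge2$.

- If $\rho_i=1$, then $\mu_i\le\max(\lambda,2\nu_i)\le8s$.
- If $\rho_i<1$, then $\nu_i>2\lambda$, so $\mu_i>\lambda$ and $\mu_i'=4s\mu_i/\nu_i\in[\lambda,8s]$.

Hence $\mu'\in[0,8s]^n$ and $\varphi(\mu')=\lambda$. Lemma 3 gives
$$\operatorname{Var}\hat g(N)\le\Omega^{-2}\big(e^{\Omega^2\|\mu'\|_1}-1\big)\le\|\mu'\|_1e^{\Omega^2\|\mu'\|_1}\le8ns^{4/3}.$$
So $\hat g(N)$ has bias $O(\sqrt{\lambda/\log\lambda})$ and mean squared error $O(\lambda^{4/3})$. Since $[0,4s]\supseteq[0,2\lambda]$, clipping does not increase the squared error. It changes the value by at most $(\hat g(N)-\lambda)^2/\lambda$, whose mean is $O(\lambda^{1/3})$. ∎

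### A.2 A Lemma for Sequential Samplers

**Lemma 5.** *Let $q\in[0,1]^n$, and let $t$ be uniform on $[0,1]$ and independent of estimates $\hat q^0,\dots,\hat q^H$. Fix margins $\Delta_j\ge0$ with $\Delta_H=0$. Stop at the first stage $j$ at which $|\hat q^j_i-t|\ge\Delta_j$ for all $i$, and return $\{i:\hat q^j_i>t\}$. Stage $j+1$ is reached with probability at most $2n\Delta_j$. The returned set differs from $\{i:q_i>t\}$ with probability at most*
$$\sum_{j,i}\mathbb E\big(|\hat q^j_i-q_i|-\Delta_j\big)^+.$$

*Proof.* Continuing past stage $j$ requires $t$ to lie within $\Delta_j$ of some $\hat q^j_i$. An error in coordinate $i$ at stage $j$ requires $t$ to lie between $q_i$ and $\hat q_i^j$, at distance at least $\Delta_j$ from the latter. Add the lengths of these intervals. ∎

### A.3 Lemmas for the Lower Bounds

**Lemma 6.** *Let $0\le c\le1$, and let $u(z)$ be a finite nonnegative combination of terms $(1+z)^N(1-cz)^{N'}$ with $N'\le m$. For complex $z$ with $|z|\le R\le1/2$,*
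$$|u(z)|\le e^{4cmR^2}\big(u(R)+u(-R)\big).$$

No bound on $N$ is assumed. This matters because a sampler may favour symbols that it has seen unusually often.

*Proof.* Choose $t\in[0,1]$ with $|1+z|=(1+R)^t(1-R)^{1-t}$. We use $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$. Taking logarithms gives $|\operatorname{Re}z-(2t-1)R|\le2R^2$. A second application gives
$$\log|1-cz|\le t\log(1-cR)+(1-t)\log(1+cR)+4cR^2.$$
The modulus of each term at $z$ is therefore at most $e^{4cmR^2}$ times a weighted geometric mean of its values at $R$ and $-R$. Bound that mean by the sum of the two values and add the terms. ∎

**The hard instances.** Choose $\emptyset\ne S\subsetneq T\subseteq[n]$ and a scale $a$ as follows.

- If $B$ is not monotone, take $B(S)=1$ and $B(T)=0$, and put $a=3n\alpha\le1/4$.
- If $B$ is monotone and has a minimal accepted set $T$ of size at least two, let $S$ be a singleton in $T$, and put $a=1$.
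- Otherwise $B$ is a union of at least two attributes. Let $T$ consist of two of them and $S$ of one, and put $a=1$.

For $|z|\le1$ real, define the 1-Lipschitz function
$$\psi(z)=\varphi(\mathbf 1_T+z\mathbf 1_S)=B(T)+B(S)z+\kappa\max(-z,0).$$
Here $\kappa=B(S)+B(T\setminus S)-B(T)$, and $|\kappa|\ge1$ in all three cases.

Let $\ell=k-2$. Take $\theta\in\mathbb R^\ell$ with $\|\theta\|_\infty\le\min(a,1/4)$, and let $\bar\theta$ be its mean. Give the symbols $j=1,\dots,\ell$ and $0$ the unnormalized profiles
$$f(j)=\mathbf 1_T+\theta_j\mathbf 1_S,\qquad f(0)=\ell(\mathbf 1_T-\bar\theta\mathbf 1_S).$$
A last symbol $*$ has profile $a\ell\mathbf 1_S$ in the non-monotone case and zero otherwise.

The total mass of each class does not depend on $\theta$, so the priors reveal nothing. The total mass of all classes is at most $3n\ell$. With $W(\theta)=\sum_x\varphi(f(x))$, we have
$$0\le\psi(\theta_j)\le2a,\qquad a\ell\le W\le3a\ell,\tag{1}$$
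and $W$ is 2-Lipschitz in each $\theta_j$. After normalization, $Z\ge a/(3n)$.

We use two classical facts [24]. There are absolute $c_0,C_0>0$ such that, for $r\ge1$, the best uniform approximation on $[-L,L]$ by polynomials of degree $r$ has error at least $c_0L/r$ for $|z|$ (Bernstein), and at most $C_0L/r$ for every 1-Lipschitz function (Jackson). By duality there is a signed measure $\sigma$ on $[-L,L]$, with $|\sigma|$ of mass one, that annihilates these polynomials and satisfies
$$\int|z|\,d\sigma\ge\frac{c_0L}r,\qquad\Big|\int g\,d\sigma\Big|\le\frac{C_0L}{r}\operatorname{Lip}(g).\tag{2}$$

**Lemma 7.** *Let $r\ge1$, $0<2L\le R_0\le\dots\le R_H\le\min(a,1/4)$, and $m_0\ge\dots\ge m_H\ge0>m_{H+1}$. Suppose a sampler reads $M\le m_0$ examples and has error at most $\varepsilon$ whenever $\|\theta\|_\infty\le R_H$. On these instances, let $h_i$ bound the probability that $m_{i+1}<M\le m_i$ and the output is in $\{1,\dots,\ell\}$. If $\ell$ exceeds an absolute constant, then for an absolute $C$,*
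$$\frac L{ar}\le C\Big(\varepsilon+\sum_{i=0}^H2^i\Big(\frac L{R_i}\Big)^{r+1}e^{8m_iR_i^2/\ell}\,h_i\Big).\tag{3}$$

*Proof.* Fix $j$ and all coordinates except $z=\theta_j$. The target probability of $j$ is $\tau_j(z)=\psi(z)/W(z)$. By (1), the function $\tau_j(z)-\psi(z)/W(0)$ has Lipschitz constant at most $6/(a\ell^2)$ on $[-L,L]$. Since $\psi$ is an affine function plus $\kappa|z|/2$, (2) gives, for large $\ell$,
$$\Big|\int\tau_j\,d\sigma\Big|\ge\Big(\frac{c_0}{6a\ell}-\frac{6C_0}{a\ell^2}\Big)\frac Lr\ge\frac{c_0L}{12a\ell r}.\tag{4}$$

Let $u_{ji}(z)$ be the probability that the sampler returns $j$ with $m_{i+1}<M\le m_i$, and let $u_j=\sum_iu_{ji}$. The probability of any sequence of examples is a nonnegative constant times $(1+z)^N(1-cz)^{N'}$. Here $N$ and $N'$ count the examples at $j$ and at $0$ whose labels are in $S$, and
$$c=\Big(\ell-\sum_{j'\ne j}\theta_{j'}\Big)^{-1}\le2/\ell.$$
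Lemma 6 therefore applies to $u_{ji}$ with $m=m_i$. Subtract the Taylor polynomial of degree $r$, which $\sigma$ annihilates, and use Cauchy's estimate on the circle of radius $R_i$. This gives
$$\Big|\int u_{ji}\,d\sigma\Big|\le2b_i\big(u_{ji}(R_i)+u_{ji}(-R_i)\big),\qquad b_i=(L/R_i)^{r+1}e^{8m_iR_i^2/\ell}.\tag{5}$$

Let $\Pi$ be a probability measure on $[-R_H,R_H]$ that dominates
$$\tfrac12|\sigma|+\sum_i2^{-i-3}(\delta_{R_i}+\delta_{-R_i}).$$
Such a measure exists because the displayed mass is at most one. By (4) and (5),
$$\frac{c_0L}{12a\ell r}\le2\int|u_j-\tau_j|\,d\Pi+16\sum_i2^ib_i\int u_{ji}\,d\Pi.$$
Average the other coordinates over $\Pi$ and sum over $j$. Every term is now an expectation under the same measure $\Pi^{\otimes\ell}$. For each $\theta$ we have $\sum_j|u_j-\tau_j|\le2\varepsilon$ and $\sum_ju_{ji}\le h_i$, which proves (3). ∎

### A.4 Proof of Theorem 1

For the upper bounds it suffices to obtain error $O(\varepsilon)$ and rescale $\varepsilon$.

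**Upper bound: fixed dataset, any query.** Use the weights $\varphi(\hat f(x))$, where $\hat f$ is the empirical distribution of $m$ examples. By Lemma 1, the error is at most $\mathbb E\|\hat f-f\|_1/Z\le\sqrt{nk/m}/\alpha$.

**Upper bound: fixed dataset, monotone query.** Read two batches of $\mathrm{Poi}(m)$ examples and compute $G(x)$ by Lemma 4. Put $v(x)=m\varphi(f(x))$ and $\Lambda=mZ/k\ge2$, so that $V=k\Lambda$. Treat the symbols with $v(x)\le\sqrt\Lambda$ separately and apply Cauchy–Schwarz to the rest. This gives
$$\|\mathbb ED\|_1\lesssim k\Lambda^{1/4}+\sum_x\sqrt{v(x)/\log\Lambda}\lesssim k\sqrt{\Lambda/\log\Lambda}.$$
By Minkowski's inequality and concavity,
$$(\mathbb E\|D\|_1^2)^{1/2}\lesssim\sum_x\big(1+v(x)^{2/3}\big)\lesssim k\Lambda^{2/3}.$$
Lemma 1 bounds the error by $O((\Lambda\log\Lambda)^{-1/2}+\Lambda^{-2/3})$. This is $O(\varepsilon)$ for $m=k/(\alpha\varepsilon^2\log(1/\varepsilon))$. Capping the number of examples at $4m$ adds error $e^{-\Omega(m)}=O(\varepsilon)$.

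**Upper bounds: sequential.** For monotone $B$, put $\bar\varphi=\varphi$ and $\delta=\varepsilon$. Otherwise put $\bar\varphi(v)=\max_iv_i$ and $\delta=\alpha\varepsilon$. In both cases Lemma 2 applies to $\bar\varphi$, the integrand defining $\varphi(v)$ vanishes for $t\ge\bar\varphi(v)$, and $\delta\sum_x\bar\varphi(f(x))\le\varepsilon Z$.

Read a pilot batch of $\mathrm{Poi}(m')$ examples, where $m'=k/(\alpha\varepsilon)$. From its counts $\nu(x)$, set $s(x)=\min(1,2\bar\varphi(\nu(x))/m')$. Lemma 2 and the boundedness of $\lambda e^{-\lambda/12}$ give
$$\mathbb E\big(\bar\varphi(f(x))-s(x)\big)^+\lesssim1/m',\qquad\mathbb Es(x)\lesssim\bar\varphi(f(x)).\tag{6}$$
If $s\equiv0$, return any point. Otherwise repeat the following trial until it accepts.

1. Choose $x$ with probability $s(x)/\|s\|_1$, and put $q_i=\min(1,f_i(x)/s(x))$.
2. Run Lemma 5 with $H=\lceil\log_2(1/\delta)\rceil$ and $\Delta_j=2^{-j}2^{(H-j)/2}$ for $j<H$. At stage $j$, read $M_j=\lceil4^j/s(x)\rceil$ fresh examples and use $\hat q_i^j=\min(1,\hat f_i(x)/s(x))$.
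3. Accept $x$ if $B$ accepts the returned set.

The binomial fourth moment satisfies $\mathbb E|\hat f_i-f_i|^4\le3f_i^2/M_j^2+f_i/M_j^3$. This implies $\mathbb E|\hat q^j_i-q_i|^4\lesssim16^{-j}$. The implication is immediate when $f_i\le2s(x)$. When $f_i>2s(x)$, any error requires $|\hat f_i-f_i|>f_i/2$, and Markov's inequality applies.

Since $(|e|-\Delta)^+\le e^4/\Delta^3$, step 2 errs with probability
$$O\Big(2^{-H}+\sum_{j<H}16^{-j}\Delta_j^{-3}\Big)=O(\delta).$$
Its expected cost is
$$O\Big(\frac1{s(x)}\Big(1+\sum_{j<H}4^j\Delta_j\Big)\Big)=O\Big(\frac1{\delta s(x)}\Big).$$

Given the pilot, the output law is proportional to $G(x)=s(x)\Pr(\text{accept}\mid x)$. Up to $O(\delta s(x))$, this weight equals $\int_0^{s(x)}B(\{i:f_i(x)>t\})\,dt$. By (6),
$$\mathbb E\sum_x|G(x)-\varphi(f(x))|\lesssim k/m'+\delta\sum_x\bar\varphi(f(x))\lesssim\varepsilon Z.$$
So the error is $O(\varepsilon)$ by Lemma 1, and $\|G\|_1\ge Z/2$ except with probability $O(\varepsilon)$.

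For such pilots, a trial costs $O(k/(\delta\|s\|_1))$ in expectation and accepts with probability $\|G\|_1/\|s\|_1$. By Wald's identity the expected total cost is $O(k/(\alpha\delta))$. Finally, stop the whole procedure after $k/(\alpha\delta\varepsilon)$ examples. This adds error $O(\varepsilon)$ and limits the contribution of the exceptional pilots to the expected cost to $O(k/(\alpha\delta))$. Both sequential upper bounds follow.

**Lower bounds: non-monotone query.** The hard instances satisfy $Z\ge\alpha$. Take $H=0$, $R_0=Ka\varepsilon$ and $L=R_0/2$, and suppose that $m_0=\ell/R_0^2$ examples suffice. Since $\psi(\theta_j)\le R_0$, the target gives $\{1,\dots,\ell\}$ mass at most $K\varepsilon$. We may therefore take $h_0=(K+1)\varepsilon$, and (3) becomes
$$\frac K{2r}\le C\big(1+2^{-r-1}e^8(K+1)\big).$$
This fails if we choose first $r$ and then $K$ as large absolute constants. The choice of $R_0$ is admissible for small $\varepsilon$. Hence $m_{\rm fix}\gtrsim k/(\alpha\varepsilon)^2$.

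A sequential sampler with expected cost $m$, stopped after $m/\varepsilon$ examples, has error at most $2\varepsilon$. Hence $m_{\rm seq}\gtrsim k/(\alpha^2\varepsilon)$.

**Lower bound: monotone query, fixed dataset.** We first work on the hard instances themselves, where $a=1$. Take $H=0$, $h_0=1$, $r=\lceil\log(1/\varepsilon)\rceil$, $L=Kr\varepsilon$ and $R_0=e^{10}L$. If $m_0=\ell r/R_0^2$ examples suffice, (3) gives
$$K\varepsilon\le C(\varepsilon+e^{-2r})\le2C\varepsilon.$$
This fails for $K>2C$. So $\Omega(k/(\varepsilon^2\log(1/\varepsilon)))$ examples are needed.

**Lower bound: monotone query, sequential.** Take $r=3$, $L=K\varepsilon$, $R_i=2^{i+1}L$ and $m_i=\ell/R_i^2$. Let $H$ be the last index with $R_H\le1/4$. Suppose the expected cost is at most $\varepsilon m_0$. Stopping after $m_0$ examples leaves error at most $2\varepsilon$.

For $i<H$, Markov's inequality allows $h_i=\varepsilon m_0/m_{i+1}=4^{i+1}\varepsilon$, so these terms of the sum in (3) total at most $e^8\varepsilon$. With $h_H=1$ and $R_H>1/8$, the last term is at most $e^8(8K\varepsilon)^3$. Thus
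$$K\varepsilon/3\le C\big((2+e^8)\varepsilon+e^8(8K\varepsilon)^3\big).$$
This fails for a large constant $K$ and all small $\varepsilon$. So the expected cost is $\Omega(k/\varepsilon)$.

**The factor $1/\alpha$ for monotone queries.** Unless $B$ is the union of all classes, some $i$ has $B(\{i\})=0$. Let an example come from a hard instance with probability $\rho=3n\alpha$, and let it equal $(*,i)$ otherwise. The target is unchanged and $Z\ge\alpha$.

A sampler for these diluted instances can be simulated on the original ones. By Wald's identity, expected cost $m$ becomes $\rho m$. A fixed cost $m$ becomes $\mathrm{Bin}(m,\rho)$, which exceeds $2\rho m+\log(1/\varepsilon)$ with probability at most $\varepsilon$. The two preceding bounds therefore gain a factor of order $1/\alpha$.

For the union of all classes, the undiluted lower bounds match the upper bounds with $\alpha=1/n$. ∎

## Appendix B. Proof of Theorem 2

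Constants in this appendix may depend on $\varphi$.

**Polynomials with nonnegative coefficients.** Read $\mathrm{Poi}(m)$ examples and use the weights $G(x)=\hat\varphi(N(x))\ge0$ of Lemma 3. Put
$$U=\sum_x\|mf(x)\|_1^\beta\ge m^\beta k^{1-\beta}.$$
The weights are independent and unbiased for $\varphi(mf(x))$, and their total mean is at least $\alpha U$. If $U\ge1$, Lemma 3 gives
$$\operatorname{Var}\sum_xG(x)\lesssim\sum_{j=1}^\beta\sum_x\|mf(x)\|_1^{2\beta-j}\lesssim U^{2-1/\beta}.$$
By Lemma 1 the error is $O(U^{-1/(2\beta)}/\alpha)$. This is $O(\varepsilon)$ for $m$ of order $k^{1-1/\beta}/(\alpha\varepsilon)^2$. Capping the number of examples at $m/\varepsilon$ adds error at most $\varepsilon$.

The variance bound does not use the signs of the coefficients. It therefore also proves the estimation claim for $(f_1-f_2)^2$ in Section 4.

**All other operations.** Let $\Delta^j$ denote the forward difference of multi-order $j$ with unit steps. Suppose that $\Delta^j\varphi(0)\ge0$ for all $j$. Newton's formula states that
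$$\varphi(v)=\sum_{j\le v}\binom vj\Delta^j\varphi(0)\qquad(v\in\mathbb N^n).$$
Since $\varphi(t\mathbf 1)=t^\beta\varphi(\mathbf 1)$ and all terms are nonnegative, the coefficients with $|j|>\beta$ vanish. Hence
$$\varphi(v)=\lim_{t\to\infty}t^{-\beta}\varphi(tv)=\sum_{|j|=\beta}\Delta^j\varphi(0)\,\frac{v^j}{j!}.$$
Homogeneity and continuity extend this identity to all $v\ge0$, so $\varphi$ is a polynomial with nonnegative coefficients. Every other operation therefore has $\Delta^j\varphi(0)<0$ for some $j$.

Fix such a $j$ and the grid $\Gamma=\{v\in\mathbb N^n:v\le j\}$. Then $\Phi=\sum_{v\in\Gamma}\varphi(v)>0$. Let $L=\lfloor k/|\Gamma|\rfloor$. Assign unnormalized profiles to $L|\Gamma|$ symbols uniformly at random, using each $v\in\Gamma$ exactly $L$ times. The remaining symbols have mass zero, and we may assume that the sampler never returns them. All assignments have the same priors and total mass, and all satisfy the promise with $\alpha=\Phi/\sum_{v\in\Gamma}\|v\|_1^\beta$.

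Consider a sampler with error $\varepsilon$ that reads $m<L$ examples. Condition on the data, on its coins, and on the profiles of all observed symbols other than the output $x$. Let $N$ be the count vector of $x$. Let $n_v\le m$ be the number of those other symbols with profile $v$. By Bayes' rule, the profile of $x$ has conditional law proportional to $(L-n_v)v^N$. This law is within $m/L$ in total variation of the law proportional to $v^N$.

Averaging, the law of the output's profile is within $m/L$ of a distribution on $\Gamma$ whose mass function is a polynomial $P$ with nonnegative coefficients. It is also within $\varepsilon$ of $\varphi/\Phi$. Forward differences of monomials are nonnegative at zero, so
$$0\le\Delta^jP(0)\le\frac{\Delta^j\varphi(0)}\Phi+2^{|j|}\Big(\varepsilon+\frac mL\Big).$$
For a small constant $\varepsilon$ this forces $m\gtrsim L\gtrsim k$. Stopping a sequential sampler after $1/\varepsilon$ times its expected cost extends the bound to $m_{\rm seq}$, with smaller constants. ∎

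## Appendix C. Proof of Theorem 3

Put $\delta=c\alpha\varepsilon$ for a small constant $c=c(n)$, and let $H=\lceil\log_2(1/\delta)\rceil$. A trial reads a fresh point $x$ and runs Lemma 5 with $q=\eta(x)$. At stage $j$ it trains a fresh classifier to accuracy $2^{-j}$, and for $j<H$ it uses the margin $\Delta_j=H4^{-j}/\delta$. The trial accepts $x$ if $B$ accepts the returned set. We repeat independent trials until one accepts.

Since $(|e|-\Delta)^+\le e^2/\Delta$, the probability of a wrong set, averaged over $x$, is at most
$$\sum_{j<H}\frac{4^{-j}}{\Delta_j}+\sqrt n\,2^{-H}\lesssim\delta.$$
Relative to the data distribution, the acceptance function is therefore within $O(\delta)$ of $\varphi_B(\eta(x))$ in $L_1$. For small $c$, a trial accepts with probability at least $\alpha/2$, and the accepted point has error at most $\varepsilon$.

The expected cost of a trial is at most
$$1+A+\sum_{j<H}2n\Delta_j\,A2^{\gamma(j+1)}=O_{n,\gamma}\big(AH^2\delta^{1-\gamma}\big),$$
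where we used $\gamma\ge2$. By Wald's identity, the expected total cost is at most $2/\alpha$ times this, which is the stated bound. ∎
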